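# The Price of Overlapping Covariate Clusters in Balance Optimization Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balance optimization subset selection (BOSS) chooses a control group that agrees with a treatment group on the joint distribution of each cluster in a list of covariate clusters. This paper asks how many controls such a list costs when its clusters overlap. Suppose that the number of covariates is fixed and that units are independent, with densities on the unit cube bounded above and away from zero. The answer is then a minimum over the partitions of the list. It gives, up to a polylogarithmic factor, the pool size at which exact binned balance becomes possible. If some cluster has two or more covariates and controls outnumber treated units everywhere by a fixed margin, it also gives, up to a constant factor, the least worst-case bias for sums of Lipschitz functions of the clusters. A connectivity parameter of the list determines which unlisted sparse tables are forced into approximate balance. For pools much larger than the treatment group, it also determines when pair matching is rate optimal. The proofs establish existence and do not supply an efficient algorithm.

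*Subject classifications:* causal inference; balance optimization; subset selection; random structures.

## 1. Problem Description

An observational study compares treated with untreated units, and the comparison is credible only if the two groups are alike. Pair matching seeks this likeness one unit at a time, which requires many controls. With $K$ continuous covariates and a pool of $M$ controls, a typical treated unit lies at distance of order $M^{-1/K}$ from its nearest control.

Nikolaev et al. (2013) proposed giving up the pairs. In their BOSS approach, the analyst lists *covariate clusters*, divides each covariate into bins, and looks for a control group with the same count as the treatment group in every bin of every cluster. Such a group is called *perfectly optimized*. They proved that, for separable Lipschitz responses, the bias of perfectly optimized solutions vanishes as the bins are refined, and they noted that interactions can be handled by balancing the covariates involved jointly. Their theorem takes the existence of the solutions as given.

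Once interactions are included, clusters overlap. A control may stand in for one treated unit on the cluster $\{1,2\}$ and for another on $\{2,3\}$, and this is the freedom that BOSS has over matching. However, the two treated units must then agree on covariate 2, and such coincidences become rare as the bins shrink. *How many controls does a given list of clusters cost, and when does it save anything over matching?*

Let $\mathbf D$ be the list. For $A\subseteq\mathbf D$, let $V(A)$ be the union of the clusters in $A$, and let $v(A)=|V(A)|$. For $N$ treated units and $R$ bins per covariate, define

$$\Phi(N,R)=\min_{\pi}\ \prod_{A\in\pi}\max\Big\{1,\frac{R^{v(A)}}{N}\Big\},\tag{1}$$

where $\pi$ ranges over the partitions of $\mathbf D$. For fixed $K$ and independent units with densities bounded above and away from zero, this paper proves the following.

1. Perfectly optimized solutions appear when $M$ is $N\Phi(N,R)$, up to a polylogarithmic factor (Theorem 1).
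2. Let $R^*$ solve $N\Phi(N,R^*)=M$. Suppose that some cluster has at least two covariates and that controls outnumber treated units everywhere by a fixed margin. The least worst-case bias for sums of Lipschitz functions of the clusters then has order exactly $1/R^*$. Arbitrary nonnegative weights cannot improve this order (Theorem 2).
3. For a set of covariates whose joint table has polynomially more bins than units, an explicit threshold determines whether perfect optimization forces approximate balance on that table (Theorem 3).
4. In the setting of item 2 with $M/N\to\infty$, optimal pair matching attains the best order of bias precisely when $M$ is at least of order $N^{K/\sigma^*}$, where $\sigma^*$ measures the connectivity of $\mathbf D$ (Theorem 4).

For example, if $\mathbf D$ consists of all pairs, the worst-case bias can be made $o(N^{-1/2})$ whenever $M/N\to\infty$, for any fixed $K$. If $\mathbf D$ consists of all triples, this requires $M/N^{K/2}\to\infty$, just as for an unrestricted Lipschitz response.

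Balance without pairing is related to fine balance (Rosenbaum et al. 2007), and balance on all clusters of a given size is the strength-$k$ balance of Hsu et al. (2015). Sauppe et al. (2014) and Hochbaum et al. (2020) study the complexity of such problems. Sauppe and Jacobson (2017) and Kallus (2020) relate classes of responses to measures of imbalance, and the bias criterion used here is of their type.

The closest statistical results concern other designs or smoother responses. Abadie and Imbens (2006, 2012) analyze the bias of matching and the pool sizes that make it negligible. For twice differentiable responses and $M$ proportional to $N$, Jin (2026) shows that optimal quadratic matching has negligible bias when $K\le3$ and can fail when $K\ge4$. Wang and Zubizarreta (2019) give sufficient conditions for approximate balance on $o(\sqrt N)$ basis functions. Cytrynbaum (2026) treats additive and bivariate response classes in randomized experiments. These works do not determine the pool size or the best attainable bias for a general list of clusters.

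The closest combinatorial result is that of Bresler et al. (2025), who find the threshold for recovering a random hypergraph from its pairwise projection. The all-pairs case of Theorem 3 is a multipartite counterpart of their partial recovery theorem, and Lemma 1 adapts their idea of bounding the overlap of two configurations with equal projections. Resampling against successive fresh batches is an idea from Frankston et al. (2021) and Mossel et al. (2022). Related thresholds are known for Latin squares and triple systems (Sah et al. 2022, Jain and Pham 2024) and for fractional decompositions (Joos and Smith 2026). The proofs below rely instead on the fact that the target tables come from a random sample, so that the treatment group is itself a solution and only has to be traded away.

Section 2 presents the model and proves Theorems 1–3. Section 3 compares BOSS with matching and evaluates (1) for several lists. Section 4 describes what remains open.

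## 2. The Cost of a List of Clusters

### 2.1. Modeling and the Partition Formula

The list $\mathbf D$ consists of $m$ distinct nonempty subsets of $[K]=\{1,\dots,K\}$ whose union is $[K]$. Let $d$ be the largest cluster size, and fix a cluster $D_0$ of that size. All distances are in the maximum norm.

**Assumption 1.** *The treatment group $\mathcal T$ has $N$ units and the control pool $\mathcal C$ has $M$ units. Their covariate vectors $X_u\in[0,1]^K$ are independent, with density $p$ in $\mathcal T$ and density $q$ in $\mathcal C$, where $1/\Lambda\le p,q\le\Lambda$.*

Assumption 1 is in force throughout. Positive constants $c,C,C_0,\dots$ depend only on $K$, $\mathbf D$, $\Lambda$, and other parameters declared fixed. They never depend on $N$, $M$, or $R$.

Let $\lambda=\sup p/q$. Accepting each control independently with probability $p(X_u)/(\lambda q(X_u))$ produces a binomial$(M,1/\lambda)$ number of independent units with density $p$. This operation is called *thinning*.

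For an integer $R$, divide each coordinate into $R$ equal intervals. The *$R$-tables* of a group are its counts in the $R^{|D|}$ bins of each $D\in\mathbf D$. Write $S\equiv_R S'$ if two groups have the same $R$-tables. A perfectly optimized solution is thus a group $S\subseteq\mathcal C$ with $S\equiv_R\mathcal T$. Within a given set of units, an equivalence class of $\equiv_R$ is called a *fiber*.

Formula (1) makes sense for real arguments. It is continuous, nondecreasing in $R$, and nonincreasing in $N$, and it equals one exactly when $R^d\le N$. For $t\ge1$,

$$\Phi(N/t,R)\le t^m\Phi(N,R),\qquad \Phi(N,tR)\le t^{Km}\Phi(N,R).\tag{2}$$

The block containing $D_0$ also gives

$$\Phi(N,tR)\ge t^d\,\Phi(N,R)\quad\text{if }R^d\ge N.\tag{3}$$

Call a point $x$ *$R$-admissible* for a group if, for each $D\in\mathbf D$, some member of the group lies within $1/R$ of $x$ on the coordinates in $D$. That member is a *witness* for $D$. The next proposition shows that $\Phi$ governs two different counts. One limits balance and the other will produce it.

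**Proposition 1.** *(a) For integer $R\ge1$, groups of $n$ units have at most $(C_1\Phi(n,R))^n$ different collections of $R$-tables.*

*(b) For real $R\ge1$, a fixed point is $R$-admissible for $n$ independent units with density at most $\Lambda$ with probability at most $C_2/\Phi(n,R)$.*

**Proof.** (a) Let $\pi$ attain (1). The tables on the sets $V(A)$, $A\in\pi$, determine the $R$-tables. The number of tables with $n$ units and $b$ bins is

$$\binom{n+b-1}{n}\le\big(2e\max\{1,b/n\}\big)^n.$$

Multiply these bounds over $A\in\pi$.

(b) Choose a witness for each cluster and group the clusters by witness. This gives a partition $\pi$ whose blocks have distinct witnesses, and the witness of $A$ lies within $1/R$ of $x$ on $V(A)$. Take a union bound over the witnesses of the blocks with $R^{v(A)}>n$, ignoring the other blocks. The probability that $\pi$ arises is at most

$$\prod_{A\in\pi:\ R^{v(A)}>n} n\Lambda(2/R)^{v(A)}\le \frac{(2^K\Lambda)^m}{\Phi(n,R)}.$$

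Sum over $\pi$. □

One consequence of exchangeability is used repeatedly. When a group and a batch of controls have the same density, one may first draw all the covariates and then take the group to be a uniformly random subset of the appropriate size.

### 2.2. Existence of Perfectly Optimized Solutions

Start with the treatment group, add a batch of controls, and move to a random member of the current fiber. This step preserves the tables, and it will be repeated until no treated unit remains. The difficulty is to show that *every* unit has a fair chance of leaving. Lemma 1 gives this with constant probability for uniform data, and Lemma 2 amplifies it.

**Lemma 1.** *There is a constant $L$ with the following property. Let a group $I$ of $n$ units and a batch of $s\ge Ln\Phi(n,R)$ further units be independent and uniform on $[0,1]^K$. Fix $u\in I$, and let $r$ be the fraction of sets in the fiber of $I$ that contain $u$. Then $P(r\le1/2\mid X_u=x)\ge1/2$ for every $x$.*

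**Proof.** Write $\Phi=\Phi(n,R)$, $\ell=s/(n\Phi)$, and $\delta=1/32$. Let $\mathcal F$ be the fiber of $I$. There are at least $(s/n)^n=(\ell\Phi)^n$ subsets of size $n$, and they form at most $(C_1\Phi)^n$ fibers. By exchangeability,

$$|\mathcal F|\ge\delta(\ell/C_1)^n\tag{4}$$

with probability at least $1-\delta$.

Let $\alpha$ be the number of batch units that are $R$-admissible for $I$. Proposition 1(b) and Markov's inequality give $\alpha\le C_2\ell n/\delta$ with probability at least $1-\delta$. Each $J\in\mathcal F$ consists of members of $I$ and admissible batch units. Hence, for $\ell\ge1$, the number of $J\in\mathcal F$ with $|J\cap I|>n/8$ is at most

$$2^n\sum_{j\le7n/8}\binom{\alpha}{j}\le2^n\ell^{7n/8}(1+1/\ell)^{\alpha}\le\big(2e^{C_2/\delta}\ell^{7/8}\big)^n.$$

If $L$ is large, this is at most $\delta$ times the right side of (4).

By symmetry among the members of $I$, $E(r)$ is the expected average of $|J\cap I|/n$ over $J\in\mathcal F$. Therefore $E(r)\le1/8+3\delta<1/4$, and $P(r>1/2)\le1/2$.

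Finally, $r$ depends only on the bins of the units. Cyclic shifts of the bin labels of each covariate preserve both $\equiv_R$ and the uniform law. The conditional law of $r$ given $X_u=x$ is therefore the same for all $x$. □

**Lemma 2.** *Let $N$ be sufficiently large and $k=\lceil40\log N\rceil$. Let a group $I$ of $N$ units and a batch of $s\ge C_0N\Phi(N/k,R)$ further units be independent with density $p$. For $u\in I$, let $r_u$ be the fraction of sets in the fiber of $I$ that contain $u$. If the constant $C_0$ is large enough, then $P(r_u>8/9)\le4N^{-5}$.*

**Proof.** Label every unit $z\ne u$ independently. It receives each of the labels $1,\dots,k$ with probability $1/(k\Lambda p(X_z))$, and it receives label 0 otherwise. Let $G_i$ be the set of units with label $i$. Each label $i\ge1$ has probability $1/(k\Lambda)$, and given the labels, the units of $G_1,\dots,G_k$ are independent and uniform.

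Let $J$ be an $N$-set containing $u$. Call a label $i\ge1$ *good for $J$* if $u$ belongs to at most half of the sets $J'\equiv_RJ$ that agree with $J$ outside $G_i\cup\{u\}$. Call $J$ *good* if at least $k/4$ labels are good for it.

Put $n_i=|G_i\cap I|+1$ and $s_i=|G_i\setminus I|$. By Chernoff's inequality, except with probability $N^{-5}$, all $i$ satisfy

$$\frac{N}{2k\Lambda}\le n_i\le\frac{2N}{k},\qquad s_i\ge\frac{s}{2k\Lambda}.$$

By (2), these bounds imply $s_i\ge Ln_i\Phi(n_i,R)$ when $C_0$ is large. Tables are additive, so whether $i$ is good for $I$ depends only on the units of $G_i\cup\{u\}$. Given such labels and $X_u$, these $k$ events are independent, and each has probability at least $1/2$ by Lemma 1. Hoeffding's inequality gives

$$P(I\text{ is not good})\le N^{-5}+e^{-k/8}\le2N^{-5}.\tag{5}$$

Now fix all covariates and labels, and consider any fiber of $N$-sets. Let $\mathcal F^+$ consist of its members that contain $u$, and let $\mathcal F^-$ consist of the others. For a fixed $i$, classify the members by their part outside $G_i\cup\{u\}$. In a class for which $i$ is good, $\mathcal F^+$ has no more members than $\mathcal F^-$. Thus $i$ is good for at most $|\mathcal F^-|$ members of $\mathcal F^+$. Summing over $i$ shows that $\mathcal F^+$ has at most $4|\mathcal F^-|$ good members.

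If more than $8/9$ of the fiber contains $u$, then $|\mathcal F^+|>8|\mathcal F^-|$, so more than half of $\mathcal F^+$ is not good. By exchangeability, $I$ may be taken uniform among the $N$-sets containing $u$, independently of the covariates and labels. Hence $P(r_u>8/9)\le2P(I\text{ is not good})$, and (5) completes the proof. □

**Theorem 1.** *For all sufficiently large $N$ and every integer $R\ge1$, the following hold.*

*(a) A perfectly optimized solution exists with probability at most $CM/(N\Phi(N,R))$.*

*(b) A perfectly optimized solution exists with probability at least $1-1/N$ if*

$$M\ge CN\log N\cdot\Phi(N/\log N,R).$$

*In particular, $M\ge CN\Phi(N,R)(\log N)^{m+1}$ suffices.*

**Proof.** (a) A solution consists of $N$ controls that are $R$-admissible for $\mathcal T$. The expected number of admissible controls is at most $C_2M/\Phi(N,R)$. Apply Markov's inequality.

(b) Thinning retains at least $M/(2\lambda)$ controls, except with probability $e^{-M/(8\lambda)}$. By (2), if $C$ is large, these can be divided into $t=\lceil30\log N\rceil$ batches of the size required by Lemma 2.

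Let $S_0=\mathcal T$. For $j=1,\dots,t$, let $S_j$ be a uniformly random member of the fiber of $S_{j-1}$ within the union of $S_{j-1}$ and batch $j$. Resampling a uniformly random subset within its fiber produces a uniformly random subset. By induction, $S_j$, listed in random order, consists of independent units with density $p$ and is independent of the later batches. Lemma 2 therefore applies at every step.

Let $\mathcal E_j$ be the event that every member of $S_{j-1}$ has conditional probability at most $8/9$ of being retained at step $j$. Then $P(\mathcal E_j^c)\le4N^{-4}$. A discarded unit never returns, so each $u\in\mathcal T$ satisfies

$$P(u\in S_t,\ \mathcal E_1\cap\dots\cap\mathcal E_t)\le(8/9)^t.$$

Thus $S_t\subseteq\mathcal C$, except with probability at most $e^{-M/(8\lambda)}+4tN^{-4}+N(8/9)^t\le1/N$. By construction, $S_t\equiv_R\mathcal T$. The last claim follows from (2). □

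One consequence is that $O(N\log N)$ controls support $\lfloor(N/\log N)^{1/d}\rfloor$ bins per covariate, however the clusters overlap.

### 2.3. The Least Attainable Bias

Let $\mathcal H$ be the class of functions $f(x)=\sum_{D\in\mathbf D}h_D(x_D)$ in which each $h_D$ is 1-Lipschitz. For nonnegative weights $w$ on $\mathcal C$ that sum to one, define

$$\Delta(w)=\sup_{f\in\mathcal H}\Big|\frac1N\sum_{u\in\mathcal T}f(X_u)-\sum_{u\in\mathcal C}w_uf(X_u)\Big|.$$

Under strong ignorability, this is the worst-case conditional bias of the weighted difference in means when the mean untreated response belongs to $\mathcal H$. By Kantorovich–Rubinstein duality, it is also the sum over $D\in\mathbf D$ of the Wasserstein-1 distances between the two distributions of $x_D$. Write $\Delta(S)$ when $w$ is uniform on a group $S\subseteq\mathcal C$ of $N$ units.

For measures of equal total mass, let

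$$\operatorname{cost}(\mu,\nu)=\sup_{f\in\mathcal H}\Big(\int f\,d\mu-\int f\,d\nu\Big),$$

and identify a group with its counting measure. Then $\operatorname{cost}(\mathcal T,S)=N\Delta(S)$. Cost obeys the triangle inequality and is subadditive. If two measures of mass $n$ have the same $R$-tables, their cost is at most $mn/R$.

Theorem 1 would lose logarithmic factors here. To avoid them, half of the treated units are traded at a fine resolution, half of the remainder at a coarser one, and so on. The remainder is not a random sample, so the next two lemmas hold for all subsets of $\mathcal T$ at once.

The first uses the inequality of Bollobás (1965): if $U_1,\dots,U_h$ and $F_1,\dots,F_h$ are sets of size at most $n$, and $U_i\cap F_j=\varnothing$ exactly when $i=j$, then $h\le\binom{2n}{n}$.

**Lemma 3.** *Let $W$ be a batch of $s$ independent units with density $p$, independent of $\mathcal T$. Let $n\le N$ and $R$ be positive integers. Except with probability at most*

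$$\Big(\frac{CN\Phi(n,R)}{s+1}\Big)^n,$$

*every $U\subseteq\mathcal T$ with $|U|<2n$ admits sets $E\subseteq U$ and $F\subseteq W$ with $E\equiv_RF$ and $|U\setminus E|<n$.*

**Proof.** Fix an $n$-set $U'\subseteq\mathcal T$, and put $Z=U'\cup W$. Call an $n$-subset of $Z$ *blocked* if some subset of $Z$ of size at most $n$ avoids it but meets every other member of its fiber in $Z$. By Bollobás's inequality, each fiber has at most $4^n$ blocked members. Proposition 1(a) and exchangeability give

$$P(U'\text{ is blocked})\le\frac{(4C_1\Phi(n,R))^n}{\binom{n+s}{n}}\le\Big(\frac{4C_1n\Phi(n,R)}{s+1}\Big)^n.$$

There are at most $(eN/n)^n$ choices of $U'$. Except with the stated probability, therefore, no $U'$ is blocked in $U'\cup W$.

Given $U$, choose $E\subseteq U$ and $F\subseteq W$ with $E\equiv_RF$ and $|E|$ as large as possible. Suppose that $U\setminus E$ contains an $n$-set $U'$. Then $|F|=|E|<n$. Because $U'$ is not blocked, some $U''\ne U'$ in $(U'\cup W)\setminus F$ satisfies $U''\equiv_RU'$. The nonempty sets $U'\setminus U''$ and $U''\setminus U'$ have the same tables. Adding them to $E$ and $F$, respectively, contradicts maximality. □

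Lemma 3 needs a batch of order at least $N$ for each halving. The next lemma disposes of the final remainder with a single batch. It uses the bound of Kolmogorov and Tikhomirov (1961): for $0<\varepsilon\le1$, a uniformly bounded class of 1-Lipschitz functions on $[0,1]^d$ has a uniform $\varepsilon$-net of size at most $\exp(C\varepsilon^{-d})$. The rounding step follows the method of Beck and Fiala (1981).

**Lemma 4.** *Suppose that $d\ge2$, and fix $\eta,\delta\in(0,1)$. Let $W$ be a batch of at least $(1+\eta)N$ independent units with density $p$, independent of $\mathcal T$. With probability at least $1-\delta$, every $U\subseteq\mathcal T$ admits a set $F\subseteq W$ with $|F|=|U|$ and $\operatorname{cost}(U,F)\le C|U|^{1-1/d}$.*

**Proof.** Choose $\beta\in(0,1)$ with $\beta(1+\eta)>1$. Then choose $\kappa>0$ with $e^\kappa-1\le(1+\eta)(1-e^{-\kappa\beta})$. For any measurable set $\Gamma$, the binomial moment generating function gives

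$$E\exp\big(\kappa(|\mathcal T\cap\Gamma|-\beta|W\cap\Gamma|)\big)\le1.$$

For $i\ge0$, the class $\{f\in\mathcal H:\|f\|_\infty\le3m\}$ has a uniform $2^{-i}$-net $\mathcal N_i$ with $\log|\mathcal N_i|\le C2^{id}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$|\mathcal T\cap\{g>0\}|\le\beta|W\cap\{g>0\}|+C2^{id}\quad\text{for all }i\ge0,\ g\in\mathcal N_i.\tag{6}$$

Assume (6), and fix $U$ with $|U|=n\ge1$.

Let $f\in\mathcal H$ satisfy $\|f\|_\infty\le m$, and let $0<t\le m$. Take the least $i\ge0$ with $2^{-i}\le(1-\beta)t/2$, so that $2^i\le C/t$. Take $g\in\mathcal N_i$ within $2^{-i}$ of $f-t+2^{-i}$. Then $\{f>t\}\subseteq\{g>0\}\subseteq\{f>\beta t\}$, and hence

$$|U\cap\{f>t\}|\le\beta|W\cap\{f>\beta t\}|+\min\{n,Ct^{-d}\}.$$

Write $f_+=\max\{f,0\}$. Integrating over $t$ and using $d\ge2$ gives

$$\sum_Uf_+\le\sum_Wf_++Cn^{1-1/d}.\tag{7}$$

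Let $Q=\{w\in[0,1]^W:\sum w_u=n\}$. Any $f\in\mathcal H$ can be shifted by a constant so that its $n$th largest value on $W$ is zero. For $w\in Q$, the shift does not change $\sum_Uf-\sum_Wwf$. After the shift, $\|f\|_\infty\le m$ and $\max_{w\in Q}\sum_Wwf=\sum_Wf_+$. Thus (7) yields

$$\sup_{f\in\mathcal H}\ \min_{w\in Q}\Big(\sum_Uf-\sum_Wwf\Big)\le Cn^{1-1/d}.$$

The expression is bilinear, $\mathcal H$ is convex, and $Q$ is compact and convex. By the minimax theorem, some $w\in Q$ has $\operatorname{cost}(U,w)\le Cn^{1-1/d}$.

It remains to round $w$. Let $R_0$ be the largest power of two with $R_0^d\le n$. For $R=R_0,R_0/2,\dots,1$ in turn, consider the vectors in $[0,1]^W$ that have the same $R$-tables as $w$ and agree with $w$ on its integral coordinates. Replace $w$ by an extreme point of this polytope. The tables impose at most $mR^d$ equations, so at most $mR^d$ coordinates remain fractional.

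The first replacement costs at most $mn/R_0\le2mn^{1-1/d}$. A later replacement changes at most $m(2R)^d$ coordinates, so it costs at most $m^2(2R)^d/R$. These later costs sum to at most $CR_0^{d-1}\le Cn^{1-1/d}$. At $R=1$ the only equation is $\sum w_u=n$, so the final vector is the indicator of an $n$-set $F$. □

For $M>N$, (3) shows that the equation $N\Phi(N,R^*)=M$ has a unique solution $R^*$, and that $R^*>N^{1/d}$.

**Theorem 2.** *Suppose that $d\ge2$, and fix $\eta,\delta\in(0,1)$. For all sufficiently large $N$ and every $M\ge(1+\eta)\lambda N$, with probability at least $1-\delta$,*

$$\frac{c}{R^*}\le\min_w\Delta(w)\le\min_{S\subseteq\mathcal C,\ |S|=N}\Delta(S)\le\frac{C}{R^*}.$$

**Proof.** *Lower bound.* Put $R=tR^*$ with $t\ge1$. Let $\alpha$ count the controls that are $R$-admissible for $\mathcal T$. Let $\alpha'$ count the treated units that lie within $2/R$ of another treated unit on $D_0$. By Proposition 1(b) and (3),

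$$E(\alpha)\le C_2Nt^{-d},\qquad E(\alpha')\le\Lambda N^2(4/R)^d\le CNt^{-d}.$$

Suppose that $\Delta(w)\le1/(4R)$, and take an optimal coupling for each cluster. Together, these couplings move at most $1/4$ of a unit of mass farther than $1/R$. In particular, the inadmissible controls have total weight at most $1/4$. The coupling for $D_0$ therefore joins at least half of the treated mass to admissible controls within distance $1/R$ on $D_0$.

At least $N/2$ treated units thus have such a control, and those not counted by $\alpha'$ have distinct ones. Hence $\alpha+\alpha'\ge N/2$. By Markov's inequality this has probability at most $Ct^{-d}$, which is at most $\delta/4$ for a large constant $t$.

*Upper bound.* Except with probability $\delta/4$, thinning provides a reserve of $\lceil(1+\eta/2)N\rceil$ units and at least $cM$ further units, all with density $p$. Let $2^J\le N<2^{J+1}$ and $\theta=1-1/(2m+2)$. For a constant $\gamma\in(0,1)$ to be chosen, and for $0\le j\le J$, put

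$$n_j=2^{J-j},\qquad R_j=\gamma R^*2^{-\theta j}.$$

From the further units, form disjoint batches $W_j$ of sizes $s_j=\lfloor c'M2^{-j/4}\rfloor$, where $c'=c(1-2^{-1/4})$. Let $j^*$ be the first $j$ with $R_j^d<n_j$, or $J+1$ if there is none.

Let $j<j^*$, and let $\pi$ attain $\Phi(N,R^*)=M/N$. Compare the factors of $\pi$ in (1) at $(n_j,R_j)$ with those at $(N,R^*)$.

- The block containing $D_0$ has $v(A)\ge2$ and $R_j^{v(A)}\ge n_j$. Its factor is multiplied by at most $2\gamma^22^{(1-2\theta)j}$.
- Each of the at most $m-1$ other factors is multiplied by at most $2\cdot2^{(1-\theta)j}$.

Since $1-2\theta+(m-1)(1-\theta)=-1/2$, it follows that

$$\Phi(n_j,R_j)\le2^m\gamma^22^{-j/2}M/N.$$

Apply Lemma 3 to $W_j$ with parameters $n_j$ and $\lfloor R_j\rfloor\ge1$. It fails with probability at most $(C\gamma^22^{-j/4})^{n_j}$. For small $\gamma$, these probabilities sum to at most $\delta/4$. Lemma 4, applied to the reserve with parameters $\eta/2$ and $\delta/4$, fails with probability at most $\delta/4$. Assume that none of these applications fails.

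Start with $U_0=\mathcal T$, which has fewer than $2n_0$ units. For each $j<j^*$, Lemma 3 trades part of $U_j$ for units of $W_j$ and leaves a set $U_{j+1}$ of fewer than $n_j$ units. The trade costs at most $2mn_j/\lfloor R_j\rfloor\le4mn_j/R_j$.

If $j^*=J+1$, no unit is left. Otherwise, Lemma 4 trades $U_{j^*}$ for reserve units at cost at most $Cn_{j^*}^{1-1/d}\le Cn_{j^*}/R_{j^*}$. The selected controls form a group $S$ of $N$ distinct units, and

$$N\Delta(S)\le C\sum_{j=0}^{J}\frac{n_j}{R_j}\le\frac{CN}{\gamma R^*}\sum_{j\ge0}2^{-(1-\theta)j}.$$

The series converges to a constant. □

The condition $M\ge(1+\eta)\lambda N$ says that controls outnumber treated units in every region. Sävje (2022) shows that matching without replacement can be inconsistent when controls are locally scarce.

Theorem 2 determines when bias is negligible relative to sampling error. Put

$$\psi=\min_\pi\sum_{A\in\pi}\big(v(A)/2-1\big)_+,$$

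so that $\Phi(N,\sqrt N)=N^\psi$. Note that $\psi=0$ when $d=2$.

**Corollary 1.** *Under the hypotheses of Theorem 2, let $N\to\infty$, and let $S$ minimize $\Delta$ using only the covariates. Then $\Delta(S)=o_P(N^{-1/2})$ if and only if $M/N^{1+\psi}\to\infty$.*

*Suppose that this condition holds and that the mean untreated response is some $f\in\mathcal H$. Suppose also that the treated pairs $(X_u,Y_u^1)$ are independent and identically distributed with finite variance. Let the control responses be $f(X_u)+\epsilon_u$, where the errors are independent and identically distributed, have mean zero and finite variance, and are independent of all covariates and treated responses. If $\hat\tau$ is the difference in means and $\tau$ is the average treatment effect for the treated, then*

$$\sqrt N(\hat\tau-\tau)\Rightarrow\mathrm{Normal}\big(0,\ \operatorname{Var}(Y^1-f(X))+\operatorname{Var}(\epsilon)\big).$$

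**Proof.** By (2) and (3), $R^*/\sqrt N\to\infty$ if and only if $\Phi(N,R^*)/\Phi(N,\sqrt N)\to\infty$. Theorem 2 then gives the first claim. For the second,

$$\hat\tau-\tau=\frac1N\sum_{u\in\mathcal T}\big(Y_u^1-f(X_u)-\tau\big)-\frac1N\sum_{u\in S}\epsilon_u+O(\Delta(S)).$$

Because $S$ depends only on the covariates, the two sums are independent, and each is distributed as a sum of $N$ independent, identically distributed, centered terms. Apply the central limit theorem. □

### 2.4. Balance That Was Not Requested

Agreement on the listed clusters does not logically imply agreement on larger sets of covariates. For random data and fine bins, however, it can force such agreement. For $A\subseteq\mathbf D$ with $|A|\ge2$, define

$$\sigma(A)=\min_{\rho}\frac{\sum_{B\in\rho}v(B)-v(A)}{|\rho|-1},\tag{8}$$

where $\rho$ ranges over the partitions of $A$ into at least two blocks. Put $\sigma(\{D\})=|D|$. Splitting off one cluster shows that $\sigma(A)\le|D|$ for every $D\in A$.

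Quantity (8) is a form of partition connectivity (cf. Frank et al. 2003), and minima such as (1) belong to the theory of principal partitions (Narayanan 1991). For nonempty $V\subseteq[K]$, let

$$\sigma_V=\max\{\sigma(A):V\subseteq V(A)\}.$$

Let $\operatorname{ov}_V(S)$ be $1/N$ times the sum, over the joint bins of $V$, of the smaller of the counts of $S$ and $\mathcal T$. It equals one when the two tables on $V$ coincide and zero when their supports are disjoint.

**Theorem 3.** *Fix $a>0$ and a nonempty $V\subseteq[K]$. Let $R=\lceil N^a\rceil$ and $N\to\infty$. There is $c>0$ for which the following hold with probability tending to one.*

*(a) If $a\sigma_V>1$, every group $S$ of points of $[0,1]^K$ with $S\equiv_R\mathcal T$ has $\operatorname{ov}_V(S)\ge1-N^{-c}$.*

*(b) If $a\sigma_V<1<a|V|$ and $M\ge N\Phi(N,R)(\log N)^{m+2}$, some perfectly optimized solution has $\operatorname{ov}_V(S)\le N^{-c}$.*

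**Proof.** (a) Choose $A$ with $V\subseteq V(A)$ and $c_0=a\sigma(A)-1>0$. Merging bins cannot decrease overlap, so it suffices to treat $V=V(A)$. The case $|A|=1$ is immediate.

Otherwise, call a bin of $V$ *spurious* if it contains no treated unit although its projection on each cluster of $A$ contains one. The witnesses for these projections partition $A$ into at least two blocks. By (8), the expected number of spurious bins is at most

$$R^{v(A)}\sum_{|\rho|\ge2}\ \prod_{B\in\rho}\frac{\Lambda N}{R^{v(B)}}\le CN\sum_{|\rho|\ge2}\Big(\frac{N}{R^{\sigma(A)}}\Big)^{|\rho|-1}\le CN^{1-c_0}.$$

Fix $D\in A$. Since $|D|\ge\sigma(A)$, the expected number of treated units that share their $D$-bin with another treated unit is at most $\Lambda N^{1-c_0}$.

Consider a $D$-bin that contains exactly one treated unit $u$ and is not the projection of a spurious bin. The group $S$ has exactly one unit there. The $V$-bin of that unit has all its projections occupied by $\mathcal T$ and is not spurious. It therefore contains a treated unit, which must be $u$. Each such $D$-bin contributes $1/N$ to the overlap. Markov's inequality gives the claim with $c=c_0/2$.

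(b) For any list $\mathbf E$, let

$$\varphi(\mathbf E)=\min_\pi\sum_{A\in\pi}(av(A)-1)_+,$$

where $\pi$ ranges over the partitions of $\mathbf E$. Formula (1) for $\mathbf E$ is within a constant factor of $N^{\varphi(\mathbf E)}$. The hypothesis implies that $V\notin\mathbf D$. The main step is to prove that

$$\varphi(\mathbf D\cup\{V\})>\varphi(\mathbf D).\tag{9}$$

A cluster with $a|D|\le1$ can form its own block at no cost, and deleting a cluster never increases $\varphi$. Such clusters can therefore be removed from both sides of (9). All remaining terms $av(A)-1$ are positive.

Suppose that (9) fails. Take an optimal partition for the enlarged list, and delete $V$ from its block, leaving a set $A$ of clusters. The deletion cannot lower the total, and the resulting partition is optimal for the original list. Hence $A$ is nonempty and $V\subseteq V(A)$, so $a\sigma(A)<1$. If $|A|=1$, then $\sigma(A)\ge|V|>1/a$, a contradiction. If $|A|\ge2$, a partition $\rho$ attaining (8) has

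$$\sum_{B\in\rho}(av(B)-1)<av(A)-1,$$

which contradicts optimality. This proves (9).

By Theorem 1, the first $\lceil N\Phi(N,R)(\log N)^{m+2}\rceil$ controls contain a perfectly optimized solution $S$ with probability tending to one. A member of $S$ that shares its $V$-bin with a treated unit is admissible for the enlarged list. By Proposition 1(b) for that list and (9), the expected number of such admissible units among these controls is at most $N^{1-2c}$ for some $c>0$ and all large $N$. Apply Markov's inequality. □

## 3. Comparative Analysis

### 3.1. Comparison with Matching Methods

Put $\sigma^*=\sigma_{[K]}$. Exact matching on all binned covariates corresponds to the one-block partition in (1). The next proposition identifies when that partition is optimal.

**Proposition 2.** *Let $R^K>N$. If $R^{\sigma^*}\ge N$, then $\Phi(N,R)=R^K/N$. Otherwise,*

$$\Phi(N,R)\le\frac{R^K}{N}\max\Big\{\frac1R,\frac{N}{R^K},\frac{R^{\sigma^*}}{N}\Big\}<\frac{R^K}{N}.$$

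**Proof.** Suppose that $R^{\sigma^*}\ge N$, and choose $A$ with $V(A)=[K]$ and $\sigma(A)=\sigma^*$. Any partition of $\mathbf D$ restricts to a partition $\rho$ of $A$. Its product in (1) is at least

$$\prod_{B\in\rho}\frac{R^{v(B)}}N\ge\frac{R^K}{N}\Big(\frac{R^{\sigma^*}}N\Big)^{|\rho|-1}\ge\frac{R^K}N.$$

The one-block partition attains this value.

Now suppose that $R^{\sigma^*}<N$. Let $A=\{D:R^{|D|}>N\}$, and place every other cluster in its own block. If $V(A)\ne[K]$, keeping $A$ together gives $\Phi\le\max\{1,R^{K-1}/N\}$. If $V(A)=[K]$, then $|A|\ge2$, because otherwise $\sigma^*=K$. A partition attaining (8) then gives $\Phi\le(R^K/N)(R^{\sigma^*}/N)$. □

Let $S^{\mathrm{pair}}$ be the control group of a one-to-one matching that minimizes total distance. When $K\ge2$ and $M/N\to\infty$, Theorem 2 for the single cluster $[K]$ shows that its average pair distance is $O_P(M^{-1/K})$. Differences between paired units might cancel within a cluster, so this distance does not itself bound the bias from below. The next theorem accounts for such cancellation.

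**Theorem 4.** *Suppose that $d\ge2$, $N\to\infty$, and $M/N\to\infty$. Interpret $N^{K/\sigma^*}$ as infinite if $\sigma^*=0$.*

*(a) If $M/N^{K/\sigma^*}$ is bounded away from zero, then $\Delta(S^{\mathrm{pair}})/\min_S\Delta(S)=O_P(1)$.*

*(b) If $M/N^{K/\sigma^*}\to0$, this ratio tends to infinity in probability. The same holds for every one-to-one matching with average pair distance $O_P(M^{-1/K})$.*

**Proof.** (a) Let $R=\max\{M^{1/K},N^{1/\sigma^*}\}$. Proposition 2 gives $N\Phi(N,R)\ge M$, so $R^*\le R=O(M^{1/K})$. The bias $\Delta(S^{\mathrm{pair}})$ is at most $m$ times the average pair distance. Apply the lower bound of Theorem 2.

(b) Proposition 2 gives $\Phi(N,M^{1/K})=o(M/N)$. By (2), $R^*/M^{1/K}\to\infty$.

Fix $b\ge1$, and put $h=bM^{-1/K}$ and $R=R^*/b$. Call a control *useful* if it is $R$-admissible for $\mathcal T$ and lies within $h$ of some treated unit on all coordinates. Suppose that a matched group $S$ has average pair distance at most $h/4$ and $\Delta(S)\le1/(4R)$. At most $N/4$ of its members violate each of the two requirements, so at least $N/2$ are useful.

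Fix a control at $x$ and a treated unit $u$. If $u$ lies within $h$ of $x$ and $x$ is admissible, then at least one of the following events occurs.

- The unit $u$ lies within $h$ of $x$ on every coordinate and within $1/R$ on some coordinate. This has probability at most $Ch^{K-1}/R$.
- The unit $u$ lies within $h$ of $x$, and $x$ is admissible for the other $N-1$ treated units. By independence and Proposition 1(b), this has probability at most $Ch^K/\Phi(N,R)$.

Sum over the $MN$ pairs and use (2). The expected number of useful controls is at most

$$C_bN\Big(\frac{M^{1/K}}{R^*}+\frac NM\Big)=o(N).$$

Hence, with probability tending to one, every matched group with average distance at most $bM^{-1/K}/4$ has $\Delta(S)>b/(4R^*)$. Since $b$ is arbitrary, the upper bound of Theorem 2 completes the proof. □

### 3.2. Examples

Table 1 evaluates the results for four lists. In each calculation $R^d\ge N$, so a block $A$ contributes $v(A)\log R-\log N$ to the logarithm of (1).

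**Table 1.** Least worst-case bias under the hypotheses of Theorem 2.

| Clusters | Order of the bias, $1/R^*$ | Matching threshold, $N^{K/\sigma^*}$ |
|---|---|---|
| All $d$-subsets, $2\le d<K$, $m=\binom Kd$ | $\min\{N^{-1/d}(N/M)^{1/(dm)},\,M^{-1/K}\}$ | $N^{K(m-1)/(dm-K)}$ |
| All pairs, $K\ge3$ | $\min\{N^{-1/2}(N/M)^{1/(K^2-K)},\,M^{-1/K}\}$ | $N^{(K+1)/2}$ |
| $\{1,2\},\dots,\{K-1,K\}$, $K\ge3$ | $\min\{N^{-1/2}(N/M)^{1/(2K-2)},\,M^{-1/K}\}$ | $N^K$ |
| $\{1,2\},\{1,3\},\{2,3\},\{3,4\}$ | $\min\{(MN^3)^{-1/8},\,(MN)^{-1/5},\,M^{-1/4}\}$ | $N^4$ |

For all $d$-subsets, let

$$y=\min\{d\log R-\log N,\ (K\log R-\log N)/m\}\ge0.$$

The function $v\mapsto v\log R-\log N-y\binom vd$ is concave on the integers from $d$ to $K$ and nonnegative at both ends. A block on $v$ covariates has at most $\binom vd$ clusters, so every block contributes at least $y$ per cluster. Hence $\Phi=\min\{(R^d/N)^m,R^K/N\}$. For $d=3$ this gives $\psi=K/2-1$, as claimed in §1.

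For the chain, a block of $j$ clusters covers at least $j+1$ covariates. The resulting lower bound is linear in the number of blocks and is attained at both extremes. Hence $\Phi=\min\{(R^2/N)^{K-1},R^K/N\}$.

For the last list, comparing the partitions directly gives $\Phi=\min\{R^8/N^4,R^5/N^2,R^4/N\}$. In every case, Proposition 2 identifies $\sigma^*$ from the point at which the one-block partition becomes optimal.

### 3.3. Discussion of Results

The last row of Table 1 has three regimes. While $M$ is below $N^{7/3}$, the optimal partition keeps all four clusters apart. Between $N^{7/3}$ and $N^4$, it merges the triangle on $\{1,2,3\}$. Here $\sigma_{\{1,2,3\}}=3/2$, so Theorem 3 shows that at the corresponding resolutions every perfectly optimized solution nearly balances the three-way table, although it was never requested. Beyond $N^4$, all clusters merge, and BOSS has no advantage in order over pair matching.

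Two conclusions follow for the choice of clusters. First, their cost depends on how they overlap, and not only on their number and size. Second, for Lipschitz responses there is a sharp difference between pairs and triples. Any list of pairs permits negligible bias once $M/N\to\infty$, whereas the list of all triples requires as many controls as unrestricted matching.

## 4. Research Directions

The bounds in Theorem 1 differ by a factor of at most $C(\log N)^{m+1}$. Some logarithmic factor is needed in general, because with a single cluster and fine bins every occupied treatment bin must receive a control. Determining the correct factor for each list remains open, as does the behavior at the critical exponent in Theorem 3.

The results are also existence statements. The proof of Theorem 1 samples from a fiber, and the proof of Lemma 3 uses a largest trade. Neither step is shown to be efficient. It would be valuable to know whether the order $1/R^*$ can be attained in polynomial time for every list, since that would determine how much of the advantage over matching is available in practice.

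Finally, the constants may grow quickly with $K$ and $m$, and Assumption 1 excludes covariates with thin tails. Extending the partition formula to growing dimension, unequal bins, and smoother responses would bring it closer to a usable rule for choosing clusters.
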